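\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Dynamic Minimax Regret Bound\\for DUCB-OGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust training on several data sources requires following whichever source currently has the largest loss. Zang et al.\ (2026) do this with DUCB-OGD, which pairs a Discounted Upper-Confidence-Bound sampler with Online Gradient Descent, and they bound its dynamic minimax regret by $\tilde O(K^{1/4}T^{3/4})$ for $K$ sources and $T$ steps. We give a short, self-contained proof of this theorem for the same algorithm, tuning, and range of discount factors. The main step is a deterministic induction: each source carries a discounted deficit, which can increase only while it is below a fixed cap. This replaces the summation of confidence radii, the counting of under-explored steps, and the concentration bound for the selected source. A sign observation removes the discounts from the regret, so no analysis of discounted gradient descent is needed. The resulting bound has explicit constants and holds for all $K$ and $T$.
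\end{abstract}

\section{Introduction}

Post-training of large language models draws on many data sources, and a good average loss can hide a source on which the model is weak. Group-distributionally robust optimization (GDRO) therefore minimizes the largest source-wise loss \citep{sagawa}. The source attaining that loss changes during training, and \emph{dynamic minimax regret} charges the learner for the worst source at every step \citep{zang25}.

\citet{zang26} study this regret when the learner sees only the mini-batch it has just drawn. Their main theorem states that DUCB-OGD has expected regret $\tilde O(K^{1/4}T^{3/4})$. The proof compares the \emph{population} losses of the selected source and the worst source at each step. It must therefore estimate both losses, separately count the steps at which the effective sample size is small, and sum confidence radii whose sample sizes rise and fall. Other analyses of discounted bandits are reviewed in Appendix~\ref{sec:review}.

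In this paper, we compare the worst population loss with the \emph{observed} loss instead. The expected regret is unchanged, but now the selection rule does most of the work. The index of a source is built from its observed losses. If that index wins, and the winning index is not much below the worst loss, then those observed losses cannot have been too small. This holds on every trajectory, whether or not the selected source is estimated accurately.

The paper makes three contributions.
\begin{enumerate}[leftmargin=2em,itemsep=0em]
\item We reduce the discounted regret to its undiscounted components by a pathwise inequality valid for any algorithm (Proposition~\ref{prop:reduce}).
\item We bound the regret of DUCB with one induction (Lemma~\ref{lem:deficit}) and one standard one-sided tail bound (Lemma~\ref{lem:optimism}). The only external result used is Hoeffding's lemma.
\item The original proof takes the exploration constant $\alpha\ge1$ sufficiently large. Our short proof covers every $\alpha\ge1$, and a separate argument extends the theorem to every fixed $\alpha>0$ (Appendix~\ref{sec:small}).
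\end{enumerate}

\section{Problem Setup}

We use the model of \citet{zang26}. Source $k\in[K]$ has a distribution $\mathcal D^k$ and an expected loss $\mu^k(\theta):=\E_{X\sim\mathcal D^k}[\ell(\theta,X)]$, where $\ell$ is differentiable in $\theta\in\mathbf\Theta$. The comparator is
\[
\theta^\star\in\argmin_{\theta\in\mathbf\Theta}\max_{k\in[K]}\mu^k(\theta).
\]
At step $t\in[T]$ the learner holds $\theta_t$, selects a source $k_t$, and draws a mini-batch $\mathcal B_t$ from it. It receives the average loss $\hat\mu^{k_t}(\theta_t;\mathcal B_t)$ over the batch and its gradient $g_t$. Let $\F_t$ be the history just before $\mathcal B_t$ is drawn, including $\theta_t$ and $k_t$.

\begin{definition}[Optimization Regret and Dynamic Bandit Regret]
Write $o_t:=\mu^{k_t}(\theta_t)-\mu^{k_t}(\theta^\star)$ and $\Delta_t:=\max_k\mu^k(\theta_t)-\mu^{k_t}(\theta_t)$. For $\rho,\gamma\in[0,1]$, set
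\[
R_o^\rho:=\sum_{t=1}^T\rho^{T-t}o_t,\qquad R_b^\gamma:=\sum_{t=1}^T\gamma^{T-t}\Delta_t .
\]
\end{definition}

\begin{definition}[Dynamic Minimax Regret]
With $N_T(\rho):=\sum_{t=1}^T\rho^{T-t}$, set
\[
R^{\rho,\gamma}:=\frac{T}{N_T(\rho)}R_o^\rho+\frac{T}{N_T(\gamma)}R_b^\gamma .
\]
\end{definition}

The term $o_t$ can have either sign. However, $\Delta_t\ge0$, and the optimality of $\theta^\star$ gives
\begin{equation}\label{eq:sign}
o_t+\Delta_t\ \ge\ \max_k\mu^k(\theta_t)-\max_k\mu^k(\theta^\star)\ \ge\ 0 .
\end{equation}
In particular, $R^{1,1}$ bounds the cumulative excess worst-source loss. The same two signs let us discard the discounts, as shown in Appendix~\ref{sec:reduce}.

\begin{proposition}[Removing the Discounts]\label{prop:reduce}
For $\rho,\gamma\in[1-T^{-1},1]$, the inequality $R^{\rho,\gamma}\le2R_o^1+4R_b^1$ holds on every trajectory.
\end{proposition}

The following assumptions are in force throughout.

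\begin{assumption}[Optimization Domain]
The iterates lie in a closed convex set $\mathbf\Theta'\subseteq\mathbf\Theta$, and $\|\theta_1-\theta^\star\|\le D$.
\end{assumption}

\begin{assumption}[Bounded Lipschitz Loss]\label{as:loss}
On $\mathbf\Theta'$, the loss takes values in $[0,C]$ and is $G$-Lipschitz, with $\|\nabla_\theta\ell\|\le G$.
\end{assumption}

\begin{assumption}[Source-Wise IID Sampling]\label{as:iid}
Given $\F_t$, the samples in $\mathcal B_t$ are i.i.d.\ from $\mathcal D^{k_t}$, so the batch loss and $g_t$ have conditional means $\mu^{k_t}(\theta_t)$ and $\nabla\mu^{k_t}(\theta_t)$.
\end{assumption}

In \citet{zang26}, $D$ is a diameter bound that is also applied to the comparator. We need it only for the initial distance.

\section{Method}

\subsection{DUCB-OGD: High-level Description}

\textbf{Optimizer.} The parameter is updated by $\theta_{t+1}=\theta_t-\eta g_t$.

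\textbf{Sampler.} Fix $\beta\in[0,1)$ and a constant $\alpha>0$, and put
\[
H:=\frac1{1-\beta},\qquad b:=\sqrt{8\alpha\ln H}.
\]
For each source, DUCB keeps a discounted count and a discounted average,
\[
N_t^k:=\sum_{s=1}^t\one\{k_s=k\}\beta^{t-s},\qquad
\hat\mu_t^k:=\frac1{N_t^k}\sum_{s=1}^t\one\{k_s=k\}\beta^{t-s}\hat\mu^k(\theta_s;\mathcal B_s).
\]
It takes $k_t=t$ for $t\le K$. Afterwards, with ties broken arbitrarily, it takes
\begin{equation}\label{eq:ducb}
k_t\in\argmax_{k\in[K]}\Bigl(\hat\mu_{t-1}^k+Cb\big/\sqrt{N_{t-1}^k}\Bigr).
\end{equation}

\subsection{Main Theoretical Results}

The following is the main theorem of \citet{zang26}, with constants added.

\begin{theorem}[Dynamic Minimax Regret of DUCB-OGD]\label{thm:main}
Let every $\mu^k$ be convex, and run DUCB-OGD with $\eta=K^{-1/4}T^{-3/4}$ and $\beta=1-K^{-1/2}T^{-1/2}$. For all $\rho,\gamma\in[1-T^{-1},1]$,
\[
\E[R^{\rho,\gamma}]\le\tilde O\bigl(K^{1/4}T^{3/4}\bigr).
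\]
If $\alpha\ge1$, then for all $K,T\ge1$,
\[
\E[R^{\rho,\gamma}]\le\Bigl(D^2+G^2+8G^2\ln(KT)+40C\sqrt{\alpha\ln(KT)}\Bigr)K^{1/4}T^{3/4}.
\]
\end{theorem}

By Proposition~\ref{prop:reduce}, only the undiscounted regrets have to be bounded. For the optimizer this is the textbook estimate \citep{zinkevich}, reproved in Appendix~\ref{sec:ogd}.

\begin{proposition}[Optimization Regret of OGD]\label{prop:ogd}
If every $\mu^k$ is convex, then $\E[R_o^1]\le D^2/(2\eta)+\eta G^2T/2$.
\end{proposition}

\begin{proposition}[Bandit Regret of DUCB]\label{prop:bandit}
If $2\le K\le H\le T$ and $\alpha\ge1$, then
\[
\E[R_b^1]\le5bCT\sqrt{K/H}+4\eta G^2TH\ln H .
\]
\end{proposition}

\begin{remark}
For $H=\eta^{-2/3}K^{1/3}$ in the stated range, this bound is $\tilde O(\eta^{1/3}K^{1/3}T)$. That is the usual rate for a variation budget of order $\eta T$ \citep{besbes,wei}.
\end{remark}

The complete proof of Proposition~\ref{prop:bandit} is in Appendices~\ref{sec:bandit}--\ref{sec:optimism}. To see the idea, take $C=1$, and pretend that the worst loss is a constant $m$ and that the winning index is always at least $m$. Call $N^k(m-\epsilon-\hat\mu^k)$ the \emph{deficit} of source $k$. When $k$ wins in \eqref{eq:ducb},
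\[
N^k(m-\epsilon-\hat\mu^k)\le b\sqrt{N^k}-\epsilon N^k\le\frac{b^2}{4\epsilon}.
\]
The new observation adds at most $1$, and between selections the deficit is only multiplied by $\beta$. So no deficit ever exceeds $1+b^2/(4\epsilon)$. The $K$ deficits add up to the discounted sum of the observed regrets in excess of $\epsilon$. Hence the regret per step is of order $\epsilon+Kb^2/(\epsilon H)$, which is $O(b\sqrt{K/H})$ for the best $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M:=K^{1/4}T^{3/4}$. Since $1/\eta=M$ and $\eta T\le M$, Proposition~\ref{prop:ogd} gives $2\E[R_o^1]\le(D^2+G^2)M$.

If $K=1$, then $R_b^1=0$. If $K\ge2$ and $T\le K$, then $R_b^1\le CT\le CM$. Otherwise $H=\sqrt{KT}$ satisfies $2\le K\le H\le T$, and $T\sqrt{K/H}=\eta TH=M\ge H$. For $\alpha\ge1$, Proposition~\ref{prop:bandit} then gives
\[
\E[R_b^1]\le\bigl(10C\sqrt{\alpha\ln(KT)}+2G^2\ln(KT)\bigr)M,
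\]
which also covers the two trivial cases. For $\alpha<1$, Proposition~\ref{prop:small} gives $\E[R_b^1]\le\tilde O(M)$ instead. Now apply Proposition~\ref{prop:reduce}.
\end{proof}

Convexity and \eqref{eq:sign} bound the optimality gap of the weighted average iterate by $R^{\gamma,\gamma}/T$. This recovers the corollary of \citet{zang26}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the point $\tilde\theta:=\sum_t\gamma^{T-t}\theta_t/N_T(\gamma)$ satisfies $\E[\max_k\mu^k(\tilde\theta)]-\max_k\mu^k(\theta^\star)\le\tilde O(K^{1/4}T^{-1/4})$.
\end{corollary}

\subsection{Implications}

\textbf{Comparison to the Original Proof.} The cap on the deficits holds for every effective sample size, however small. There is thus no sample-size threshold, no re-exploration lemma, and no sum of confidence radii. The event that a source is over-estimated needs no control, and Proposition~\ref{prop:reduce} makes a regret bound for discounted OGD unnecessary. We retain two standard ingredients, both from \citet{garivier}: splitting observations into old and recent ones, and a tail bound obtained by peeling. Both are proved below.

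\textbf{Scope of the Result.} The proof uses only that the source losses are bounded, are determined by the past, and move by at most $\eta G^2$ per step. They may depend on the sampler's earlier choices and observations, as they do under OGD. Convexity enters Theorem~\ref{thm:main} only through Proposition~\ref{prop:ogd}. The lower bound of \citet{zang26} is a separate statement, which we neither use nor reprove.

\section{Conclusion}

The $\tilde O(K^{1/4}T^{3/4})$ guarantee for DUCB-OGD follows from a sign observation, the usual gradient descent identity, a one-sided tail bound, and a cap on per-source deficits. The saving comes from measuring regret with the observed losses, which the selection rule constrains directly.

\appendix
\section*{Appendix}

\section{Related Work}\label{sec:review}

\paragraph{Distributionally Robust Optimization.}
\citet{zang25} combine UCB with OGD when past samples can be evaluated again under the current model. \citet{zang26} drop that feedback. The algorithm, its tuning, the split into optimization and bandit regret, and the rate in Theorem~\ref{thm:main} are theirs.

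\paragraph{Non-stationary Bandits.}
DUCB was proposed by \citet{kocsis} and analyzed for abrupt changes by \citet{garivier}. Our inequality \eqref{eq:old} and Lemma~\ref{lem:optimism} are simplified forms of their bias and deviation estimates. The closest earlier bandit result is that of \citet{wei}, who show that DUCB nearly attains the variation-budget rate of \citet{besbes}. Their reward distributions are fixed in advance, so their theorem does not directly cover losses driven by OGD. For linear models, \citet{wang} simplify the weighted analysis of \citet{russac}, and \citet{lee} treat generalized linear models with a discounted one-pass estimator. These works use two-sided confidence bounds. The drift term of \citet{wang} is $H^{3/2}$ times the path length, which would be linear in $T$ at the present tuning.

\paragraph{Analyses of UCB.}
For stationary bandits, it is classical to bound the contribution of an arm by examining the selection rule when the arm is played, and in particular at its last play \citep{auer,slivkins,han}. Lemma~\ref{lem:deficit} descends from that argument. We apply it to a signed, discounted sum of observed losses in place of a count of plays, which makes it deterministic and lets it tolerate forgetting and drift. We have not found this form in earlier work.

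\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{sec:reduce}

\begin{proof}
Since $\Delta_t\ge0$ and $o_t+\Delta_t\ge0$,
\[
R_b^\gamma\le R_b^1,\qquad R_o^\rho\le\sum_{t=1}^T\rho^{T-t}(o_t+\Delta_t)\le R_o^1+R_b^1,
\]
and both upper bounds are nonnegative. Bernoulli's inequality gives $N_T(\rho)\ge\sum_{j=0}^{T-1}(1-j/T)\ge T/2$, and likewise for $\gamma$. So both normalizing factors are at most $2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ogd}}\label{sec:ogd}

\begin{proof}
Convexity and Assumption~\ref{as:iid} give $o_t\le\E[\langle g_t,\theta_t-\theta^\star\rangle\mid\F_t]$. The update rule gives
\[
2\eta\langle g_t,\theta_t-\theta^\star\rangle=\|\theta_t-\theta^\star\|^2-\|\theta_{t+1}-\theta^\star\|^2+\eta^2\|g_t\|^2 .
\]
Sum over $t$, take expectations, and use $\|g_t\|\le G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bandit}}\label{sec:bandit}

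From now on $2\le K\le H\le T$. Rescale the losses to $[0,1]$ by writing
\[
f_t^k:=\mu^k(\theta_t)/C,\qquad f_t^\star:=\max_kf_t^k,\qquad Y_t:=\hat\mu^{k_t}(\theta_t;\mathcal B_t)/C .
\]
Since $\E[Y_t\mid\F_t]=f_t^{k_t}$,
\begin{equation}\label{eq:observed}
\E[R_b^1]=C\,\E\sum_{t=1}^T(f_t^\star-Y_t).
\end{equation}
Set
\[
\sigma:=\sqrt{K/H}\le1,\qquad\delta:=\eta G^2/C,\qquad L:=\lceil H\ln H\rceil\le2H\ln H,\qquad d:=\delta L .
\]
By Assumption~\ref{as:loss}, each $f^k$, and hence $f^\star$, moves by at most $\delta$ per step and by at most $d$ within $L$ steps.

When a source $k$ and a step $t>K$ are understood, let $w_s:=\one\{k_s=k\}\beta^{t-1-s}$ for $s<t$, and $N:=\sum_{s<t}w_s\in(0,H]$. The rescaled estimate and index are
\[
\hat f_t^k:=\frac1N\sum_{s<t}w_sY_s,\qquad U_t^k:=\hat f_t^k+\frac b{\sqrt N}.
\]
Because $H\beta^L\le He^{-L/H}\le1$, the old observations have total weight
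\begin{equation}\label{eq:old}
\sum_{s<t-L}w_s\le\min\{1,N\}\le\sqrt N .
\end{equation}

For $a\ge0$, call step $t$ \emph{$a$-bad} if $t>K$ and the winning index satisfies $U_t^{k_t}<f_t^\star-a$. We use two lemmas, proved in the next two subsections.

\begin{lemma}[Bounded Deficits]\label{lem:deficit}
On every trajectory and for every $a\ge0$,
\[
\sum_{t=1}^T(f_t^\star-Y_t)\le\bigl(a+d+(2b+4)\sigma\bigr)T+\#\{t\le T: t\text{ is $a$-bad}\}.
\]
\end{lemma}

\begin{lemma}[Optimism]\label{lem:optimism}
Fix $k$, $t>K$ and $x\ge2$, and let $u:=\max\{1,t-L\}$. Then
\[
\Pr\bigl[f_t^k-\hat f_t^k>d+x/\sqrt N\bigm|\F_u\bigr]\le p(x):=\lceil\log_2H\rceil e^{-x^2/4}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:bandit}]
As $\alpha\ge1$ and $H\ge2$, we have $b\ge2$ and $p(b)=\lceil\log_2H\rceil H^{-2\alpha}\le1/H$. At a $d$-bad step, a worst source $k$ has $U_t^k\le U_t^{k_t}<f_t^k-d$. By Lemma~\ref{lem:optimism} with $x=b$ and a union bound over $k$, each step is $d$-bad with probability at most $K/H\le\sigma$. Equation \eqref{eq:observed} and Lemma~\ref{lem:deficit} with $a=d$ give
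\[
\E[R_b^1]\le C\bigl(2d+(2b+5)\sigma\bigr)T\le4\eta G^2TH\ln H+5bC\sigma T.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:deficit}}

\begin{proof}
Let $c:=b+1$. Define the deficits by $W_0^k:=0$ and
\[
W_t^k:=\beta W_{t-1}^k+\one\{k_t=k\}Z_t,\qquad
Z_t:=f_t^\star-Y_t-(a+d+c\sigma)-\one\{t\text{ is $a$-bad}\}.
\]
Then $Z_t\le1$ always, and $Z_t\le0$ at $a$-bad steps. We show by induction on $t$ that
\[
W_t^k\le B:=1+\frac c{4\sigma}.
\]
If $k_t\ne k$ or $t$ is $a$-bad, then $W_t^k\le\beta W_{t-1}^k\le B$. If $k_t=k$ and $t\le K$, then $W_t^k=Z_t\le1$. In the remaining case $U_t^k\ge f_t^\star-a$, that is,
\[
\sum_{s<t}w_sY_s\ge N(f_t^\star-a)-b\sqrt N .
\]
Using the drift bound for $s\ge t-L$ and \eqref{eq:old} for the other terms, we also have
\[
\sum_{s<t}w_sf_s^\star\le N(f_t^\star+d)+\sqrt N .
\]
Subtracting gives
\[
W_{t-1}^k=\sum_{s<t}w_sZ_s\le c\bigl(\sqrt N-\sigma N\bigr)\le\frac c{4\sigma},
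\]
so $W_t^k\le B$, which completes the induction.

Summing the recursion over $t$ and $k$, and using $H\le T$,
\[
\sum_{t=1}^TZ_t=\sum_{k=1}^K\Bigl(W_T^k+\frac1H\sum_{t<T}W_t^k\Bigr)\le\frac{2KBT}H=\Bigl(2\sigma^2+\frac{c\sigma}2\Bigr)T .
\]
The lemma follows because $c\sigma+2\sigma^2+c\sigma/2\le(2b+4)\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:optimism}}\label{sec:optimism}

We use Hoeffding's lemma \citep{hoeffding}: a mean-zero random variable $X$ with values in an interval of length $w$ satisfies $\E e^{\lambda X}\le e^{\lambda^2w^2/8}$ for all real $\lambda$.

\begin{proof}
Let $S:=\sum_{s=u}^{t-1}w_s(f_s^k-Y_s)$. Given $\F_s$, the weight $w_s$ is known, and the $s$th term has mean zero and lies in an interval of length $w_s$. Since $\sum_sw_s^2\le N$, applying Hoeffding's lemma to one term at a time gives
\begin{equation}\label{eq:mgf}
\E\bigl[e^{\lambda S-\lambda^2N/8}\bigm|\F_u\bigr]\le1\qquad\text{for each fixed }\lambda .
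\end{equation}
By \eqref{eq:old} and the drift bound, $N(f_t^k-\hat f_t^k)\le\sqrt N+dN+S$. The event in the lemma therefore forces $S>(x-1)\sqrt N\ge x\sqrt N/2$. As $S\le N$, it also forces $N>1$. Hence $n/2<N\le n$ for some $n=2^j$ with $1\le j\le\lceil\log_2H\rceil$. For this $n$ and $\lambda=2x/\sqrt n$,
\[
\lambda S-\frac{\lambda^2N}8\ge x^2\Bigl(\sqrt{\frac Nn}-\frac N{2n}\Bigr)\ge\frac{x^2N}{2n}\ge\frac{x^2}4 .
\]
For each fixed $n$, \eqref{eq:mgf} and Markov's inequality show that the left side reaches $x^2/4$ with conditional probability at most $e^{-x^2/4}$. Sum over $n$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main} for all $\alpha\ge1$, which includes the values treated by \citet{zang26}.

\subsection{Analysis of Small Exploration Constants}\label{sec:small}

This subsection goes beyond the original analysis. For small $\alpha$, the union bound over sources is too weak. We show instead that optimism recurs often and wears off slowly, and then apply Lemma~\ref{lem:deficit} with a larger $a$.

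\begin{proposition}[Bandit Regret for Small $\alpha$]\label{prop:small}
If $2\le K\le H\le T$ and $0<\alpha<1$, then
\[
\E[R_b^1]\le O\Bigl(\bigl(CT\sqrt{K/H}+\eta G^2TH+CH\bigr)\ln^3T\Bigr),
\]
where the implied constant depends only on $\alpha$.
\end{proposition}

\begin{proof}
We may assume $H\ge4K$, $b\ge2$ and $p(b)\le1/4$. Otherwise $\sigma$ exceeds a positive constant depending only on $\alpha$, and $R_b^1\le CT$ suffices.

Replacing $S$ by $-S$ in its proof shows that Lemma~\ref{lem:optimism} also holds for $\hat f_t^k-f_t^k$. With $x:=4\sqrt{\ln T}$, the event
\[
\mathcal E:=\Bigl\{|\hat f_t^k-f_t^k|\le d+x\big/\sqrt{N_{t-1}^k}\ \text{ for all $k$ and all $K<t\le T$}\Bigr\}
\]
thus fails with probability at most $2KTp(x)\le2/T$.

Let $h:=\lceil H\rceil\le2H$, and consider the blocks $I_i:=\{ih+1,\dots,(i+1)h\}$, $i\ge1$, that are contained in $[T]$. Call a block \emph{$a$-good} if at least half of its steps are not $a$-bad. Put $\varepsilon:=d+32(b+x)\sigma$ and $\kappa:=2\varepsilon+4h\delta$.

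\emph{Step 1: on $\mathcal E$, if $I_i$ is $a$-good, then no step of $I_{i+1}$ is $(a+\kappa)$-bad.}
Some source $k$ is selected at $m\ge h/(2K)\ge2$ steps of $I_i$ that are not $a$-bad. Let $v$ be the last of them. At every $t\in\{v\}\cup I_{i+1}$, each of the $m-1\ge H/(4K)$ earlier selections has weight at least $\beta^{4H}\ge4^{-4}$. So $(N_{t-1}^k)^{-1/2}\le32\sigma$ and $|U_t^k-f_t^k|\le\varepsilon$ at these steps. For $t\in I_{i+1}$ we have $t-v\le2h$, and hence
\[
U_t^{k_t}\ge U_t^k\ge U_v^k-2\varepsilon-2h\delta\ge f_v^\star-a-2\varepsilon-2h\delta\ge f_t^\star-a-\kappa .
\]

\emph{Step 2: good blocks recur.}
Let $q:=\lceil L/h\rceil+1$, $i\ge q$ and $t\in I_i$, so that $t-L>(i-q+1)h$. The first source $k$ that is worst at step $t-L$ is $\F_{t-L}$-measurable and satisfies $f_t^k\ge f_t^\star-2d$. Lemma~\ref{lem:optimism}, applied to this source with $b$ in place of $x$, shows that $t$ is $3d$-bad with probability at most $1/4$ given $\F_{t-L}$. By Markov's inequality, $I_i$ is $3d$-good with probability at least $1/2$ given $\F_{(i-q+1)h}$. This history determines the status of every block up to $I_{i-q}$.

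\emph{Step 3: counting bad steps.}
Let $J:=\lceil\log_2T\rceil$, $a:=3d+Jq\kappa$ and $i\ge(J+1)q$. By Step~2 and successive conditioning, one of $I_{i-q},I_{i-2q},\dots,I_{i-Jq}$ is $3d$-good except with probability at most $2^{-J}\le1/T$. If one is and $\mathcal E$ holds, at most $Jq$ applications of Step~1 show that $I_i$ has no $a$-bad step. Each step of $I_i$ is therefore $a$-bad with probability at most $3/T$.

At most $((J+1)q+1)h$ steps lie outside these blocks. Since $J,q=O(\ln T)$, the expected number of $a$-bad steps is $O(H\ln^2T)$. Also $\kappa=O((\sigma+\delta H)\ln T)$, so $a=O((\sigma+\delta H)\ln^3T)$. Lemma~\ref{lem:deficit} and \eqref{eq:observed} give the claim.
\end{proof}

\end{document}
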